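# A Short Proof of the Error Bounds for Differentially Private LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents hide their trajectories with differential privacy, the added noise limits how well a controller can estimate their states. For diagonal output matrices and positive definite process noise covariance, Yazdani, Jones, Leahy, and Hale bounded the steady-state prediction and estimation errors from below and, when the output matrix is invertible, from above. This paper derives all four bounds, with the same constants and hypotheses, from one chain of elementary inequalities. The proof needs no trace inequality, no eigenvalue perturbation theorem, and no earlier Riccati bound. Their error-based calibration rule follows as a corollary. We also show that their formula for the cost of privacy overstates the effect of privatizing the reference, and we prove a corrected formula, measured against exact state feedback.

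## I. Introduction

Networked control systems run on data that their users may prefer to keep secret, such as household power consumption. Differential privacy [2] protects such data by randomizing it, and Le Ny and Pappas [3] adapted it to the trajectories of dynamical systems. A designer must then determine how much accuracy and performance the randomization removes.

Yazdani, Jones, Leahy, and Hale [1] studied this question for multi-agent linear-quadratic (LQ) control, with an untrusted cloud running a Kalman filter on privatized outputs. Their Theorem 1 bounds the filter's mean-square error (MSE) when the output matrix is diagonal. We take it as their main theorem, since both of their calibration results rely on it and their simulations test it.

The proof in [1], which also appears in [4], treats the four bounds separately. It imports an inequality for the trace of a product, Weyl's eigenvalue inequalities, and a Riccati bound of Garloff [5]. The later work [6] reuses the resulting calibration rule without a new proof. Matrix versions of the bounds appear in the proof of [4, Theorem 4], where they come from Weyl's inequalities and monotonicity of the measurement update. Bounds of that kind are classical [7], [8], and they also follow from the theorem that matrix inversion reverses the semidefinite order.

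The proof below uses none of these results. It splits a vector into a part attributed to the prediction and a part attributed to the measurement, after which only inequalities between real numbers remain. The splitting is borrowed from Anderson and Duffin's theory of parallel sums [9]. The contribution here is the proof, and no novelty is claimed for the bounds themselves.

*Contributions:*

1. A single chain of inequalities that proves all of [1, Theorem 1], for diagonal output matrices that are invertible in the case of the upper bounds (*Sec. V*).
2. A short derivation of the calibration rule [1, Theorem 2] for invertible diagonal output matrices (*Sec. VI*).
3. A corrected form of the other central result of [1], its Theorem 3 on the cost of privacy relative to exact state feedback (*Sec. VII*). That theorem is false as stated in the arXiv version, whose numbering we follow. The correction uses the classical completion of squares [10].

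*Organization:* Sections II–IV recall the setting, and Sections V–VII state the results. Section VIII works two examples, and Section IX concludes. Proofs are collected in the appendix.

## II. Review of Differential Privacy

Two state trajectories of agent $i$ are called adjacent when their $\ell_2$-distance is at most a chosen $b_i>0$.

**Definition 1.** Let $\epsilon_i>0$ and $\delta_i\in(0,1/2)$. A randomized map $\mathcal M$ is $(\epsilon_i,\delta_i)$-differentially private if
$$\mathbb P[\mathcal M(x_i)\in E]\le e^{\epsilon_i}\,\mathbb P[\mathcal M(x_i')\in E]+\delta_i$$
for every measurable set $E$ and every adjacent pair $x_i,x_i'$.

Let $K_\delta$ be the number that a standard normal variable exceeds with probability $\delta$, and put
$$\kappa(\delta,\epsilon)=\frac{K_\delta+\sqrt{K_\delta^2+2\epsilon}}{2\epsilon}.$$
The largest singular value of a matrix is written $s_1(\cdot)$.

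**Lemma 1** (Gaussian mechanism [3]). Adding independent $\mathcal N(0,\sigma_i^2I)$ noise to each output $C_ix_i(k)$ is $(\epsilon_i,\delta_i)$-differentially private whenever $\sigma_i\ge s_1(C_i)\,b_i\,\kappa(\delta_i,\epsilon_i)$.

This lemma explains the choice of noise levels. None of our proofs uses it.

## III. Problem Formulation

### A. Multi-Agent LQ Formulation

The agents' stacked state $x(k)\in\mathbb R^n$ obeys
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\sim\mathcal N(0,W),\quad W\succ0.$$
Throughout, $\lambda>0$ is the least eigenvalue of $W$. Tracking error and control effort are weighted by symmetric matrices $Q$ and $R$.

**Assumption 1.** The weights $Q$ and $R$ are positive definite, and $(A,B)$ is controllable.

The error bounds do not need this assumption.

### B. Differentially Private Information Sharing

At each time the cloud receives
$$\tilde y(k)=Cx(k)+v(k),\qquad v(k)\sim\mathcal N(0,V),$$
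where $C=\operatorname{diag}(C_1,\dots,C_N)$ and $V=\operatorname{diag}(\sigma_1^2I,\dots,\sigma_N^2I)\succ0$.

The fixed reference $\bar x$ is released once, as $\tilde x=\bar x+\bar w$, with $\bar w\sim\mathcal N(0,\overline W)$ and $\overline W\succ0$. The initial state has finite second moment, and it and all the noise terms are mutually independent. The cost is
$$\tilde J=\lim_{K_f\to\infty}\frac1{K_f}\sum_{k=1}^{K_f}\mathbb E\Big[\|x(k)-\tilde x\|_Q^2+\|u(k)\|_R^2\Big],$$
where $\|y\|_X^2=y^TXy$.

## IV. Private LQG Tracking Control

The algorithm of [1] applies the input $u(k)=L\hat x(k)+Mg$. Here
$$S=R+B^TKB,\qquad M=-S^{-1}B^T,\qquad L=MKA,$$
and $K\succeq0$ and $g$ solve
$$K=Q+A^TKA-L^TSL,\qquad g=(A+BL)^Tg-Q\tilde x.\tag{1}$$

The estimate starts from $\hat x(0)=\mathbb E[x(0)]$ and follows the time-invariant Kalman filter
$$\begin{aligned}\hat x^-(k+1)&=A\hat x(k)+Bu(k),\\ \hat x(k+1)&=\hat x^-(k+1)+\overline\Sigma C^TV^{-1}\big(\tilde y(k+1)-C\hat x^-(k+1)\big).\end{aligned}$$
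With $D=C^TV^{-1}C$, its *a priori* and *a posteriori* error covariances are the positive definite matrices $\Sigma$ and $\overline\Sigma$ satisfying
$$\Sigma=A\overline\Sigma A^T+W,\tag{2}$$
$$\overline\Sigma^{-1}=\Sigma^{-1}+D.\tag{3}$$
As in [1], the existence of this steady state is part of the setting. The prediction MSE is $\operatorname{tr}\Sigma$, and the estimation MSE is $\operatorname{tr}\overline\Sigma$.

## V. Quantifying Error Induced by Privacy

As in [1], take $C=\operatorname{diag}(c_1,\dots,c_n)$ in this section and the next. The index $i$ refers to agents and the indices $j,l,u$ to coordinates, so $\sigma_j$ is the noise level of the agent that owns coordinate $j$. Then $D=\operatorname{diag}(d_1,\dots,d_n)$, and we set
$$d_j=\frac{c_j^2}{\sigma_j^2},\qquad l\in\arg\min_j d_j,\qquad u\in\arg\max_j d_j.\tag{4}$$
These are the indices defined and used in [1]. That paper also describes $\sigma_l$ and $\sigma_u$ as the least and greatest noise levels, but for $C=I$ it is the other way around.

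**Theorem 1** ([1, Theorem 1]). Let $C$ be diagonal, let $W\succ0$, and let $\Sigma,\overline\Sigma\succ0$ satisfy (2) and (3). Then
$$\operatorname{tr}W+\frac{\sigma_u^2\lambda\operatorname{tr}(A^TA)}{\sigma_u^2+\lambda c_u^2}\;\le\;\operatorname{tr}\Sigma\;\le\;\operatorname{tr}W+\frac{\sigma_l^2\operatorname{tr}(A^TA)}{c_l^2}\tag{5}$$
and
$$\frac{n\sigma_u^2}{c_u^2+\sigma_u^2\lambda^{-1}}\;\le\;\operatorname{tr}\overline\Sigma\;\le\;\frac{n\sigma_l^2}{c_l^2}.\tag{6}$$
More precisely, every $a\in\mathbb R^n$ satisfies
$$\sum_j\frac{a_j^2}{d_j+\lambda^{-1}}\;\le\;a^T\overline\Sigma a\;\le\;\sum_j\frac{a_j^2}{d_j}.\tag{7}$$
The upper bounds are asserted whenever they are defined, that is, when $c_l\neq0$. The lower bounds hold without this condition.

*Proof:* Given in the appendix. ∎

The weights in (7) have a simple meaning. The number $1/d_j$ is the MSE of reading coordinate $j$ directly from its private output. The number $1/(d_j+\lambda^{-1})$ is the MSE that remains when this output is combined with a prior of variance $\lambda$, the least uncertainty that one step of process noise can leave.

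## VI. Guidelines for Selecting Privacy Parameters

Suppose the estimation MSE must lie in $[B_l,B_u]$, where $0<B_l<B_u$. For agent $i$, define as in [1]
$$\eta_3=\left(\frac{B_lc_u^2}{s_1(C_i)^2b_i^2\,(n-B_l\lambda^{-1})}\right)^{1/2},\qquad \eta_4=\left(\frac{B_uc_l^2}{n\,s_1(C_i)^2b_i^2}\right)^{1/2}.$$
The first definition requires $B_l<n\lambda$. Also put
$$\varphi_i(\eta)=\frac{K_{\delta_i}}{\eta}+\frac1{2\eta^2}.$$

**Theorem 2.** In the setting of Theorem 1, let $C$ be invertible and $B_l<n\lambda$. Let each agent use $\delta_i\in(0,1/2)$ and $\sigma_i=s_1(C_i)b_i\kappa(\delta_i,\epsilon_i)$. If
$$\varphi_i(\eta_4)\le\epsilon_i\le\varphi_i(\eta_3)\quad\text{for all }i,\tag{8}$$
then $B_l\le\operatorname{tr}\overline\Sigma\le B_u$. When every $\delta_i\in[10^{-5},10^{-1}]$, condition (8) is implied by the condition of [1, Theorem 2], namely
$$\frac18\left(\frac{1+\sqrt{36\eta_4+1}}{\eta_4}\right)^2\le\epsilon_i\le\frac1{\eta_3}\quad\text{for all }i.$$

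*Proof:* Given in the appendix. ∎

## VII. The Control-Theoretic Cost of Privacy

Here $C$ need not be diagonal. Let $J_0$ be the cost of the same feedback law with $\hat x(k)=x(k)$ and $\tilde x=\bar x$. For invertible $C$ this is the cost without privacy noise, because the outputs then determine the state. Define
$$H=M\big[I-(A+BL)^T\big]^{-1},\qquad \Pi=Q-QH^TSHQ.$$

**Theorem 3** (Cost of privacy, corrected). In the setting of Sections III and IV, including Assumption 1,
$$\tilde J-J_0=\operatorname{tr}\big(K\Sigma+(Q-K)\overline\Sigma\big)-\operatorname{tr}(KW)+\operatorname{tr}(\Pi\overline W).\tag{9}$$

*Proof:* Given in the appendix. ∎

The formula in [1, Theorem 3] has $Q+H^TRH$ in place of $\Pi$. It therefore exceeds (9) by
$$\operatorname{tr}\big((H^TRH+QH^TSHQ)\overline W\big).$$
This excess is positive, because $\overline W\succ0$ and controllability forces $H\ne0$. The printed formula is thus a valid upper bound, and its filtering terms are exact, but it is not an equality.

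The discrepancy comes from the passage from (41) to (42) in the report [11], which treats the state as unaffected by $\bar w$. However, $\bar w$ is drawn once and enters every input, so the state is correlated with it.

Theorems 4 and 5 of [1] are derived from the printed formula and are not treated here. A reference term of the same form appears in the extension to games [12, Theorem 1], about which we make no claim.

## VIII. Case Study

*Error bounds.* Take ten scalar agents with $C=W=I$. Let nine of them use $\sigma_i=1$ and one use $\sigma_i=10$. For any $A$, inequality (6) gives $5\le\operatorname{tr}\overline\Sigma\le1000$. Summing (7) over the standard basis narrows this to $5.49\le\operatorname{tr}\overline\Sigma\le109$.

*A counterexample to the printed cost formula.* Take one scalar agent with $A=0$ and $B=C=Q=R=W=1$. Then $K=\Sigma=1$, $S=2$, $L=0$, $M=H=-1/2$, and $g=-\tilde x$. Hence $u(k)=\tilde x/2$ and $x(k+1)=\tilde x/2+w(k)$. Directly from the definition of the cost,
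$$\tilde J=1+\tfrac12\mathbb E[\tilde x^2]=1+\tfrac12\bar x^2+\tfrac12\overline W,\qquad J_0=1+\tfrac12\bar x^2.$$
The cost of privacy is $\overline W/2$, in agreement with (9), whereas [1, Theorem 3] gives $5\overline W/4$. Measuring the tracking error from $\bar x$ instead of $\tilde x$ does not remove the discrepancy, since the increase is again $\overline W/2$.

## IX. Conclusions

The four error bounds of [1] for diagonal output matrices follow from one splitting of a vector and one chain of elementary inequalities. The error-based calibration rule then follows by inverting $\kappa$. Completing a square gives the exact cost of privacy relative to state feedback, which is smaller than the value stated in [1].

## References

[1] K. Yazdani, A. Jones, K. Leahy, and M. Hale, "Differentially private LQ control," arXiv:1807.05082. Journal version: *IEEE Trans. Autom. Control*, vol. 68, pp. 1061–1068, 2023.

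[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[3] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] K. Yazdani and M. Hale, "Error bounds and guidelines for privacy calibration in differentially private Kalman filtering," arXiv:1903.08199.

[5] J. Garloff, "Bounds for the eigenvalues of the solution of the discrete Riccati and Lyapunov equations and the continuous Lyapunov equation," *Int. J. Control*, vol. 43, 1986.

[6] R. Goyal, D. Chowdhury, and S. Rane, "System design approach for control of differentially private dynamical systems," arXiv:2403.08065.

[7] N. Komaroff, "Iterative matrix bounds and computational solutions to the discrete algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[8] W. H. Kwon, Y. S. Moon, and S. C. Ahn, "Bounds in algebraic Riccati and Lyapunov equations: A survey and some new results," *Int. J. Control*, vol. 64, 1996.

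[9] W. N. Anderson, Jr. and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.

[10] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[11] K. Yazdani and M. Hale, "Technical report: Infinite horizon discrete-time linear quadratic Gaussian tracking control derivation," arXiv:1807.04700.

[12] C.-Y. Chiu and M. Hale, "The cost of differential privacy in linear-quadratic dynamic games," arXiv:2610.07238.

## X. Appendix

**Proof of Theorem 1.** Given $a$, put $z=\overline\Sigma a$ and $p=\Sigma^{-1}z$. Equations (3) and (2) give, respectively,
$$a_j=p_j+d_jz_j\qquad\text{and}\qquad p^Tz=p^T\Sigma p\ge p^TWp\ge\lambda\|p\|^2\ge0.$$
Therefore
$$\sum_j\frac{a_j^2}{d_j+\lambda^{-1}}\;\le\;\lambda\|p\|^2+z^TDz\;\le\;\underbrace{p^Tz+z^TDz}_{=\,a^Tz\,=\,a^T\overline\Sigma a}\;\le\;2p^Tz+z^TDz\;\le\;\sum_j\frac{a_j^2}{d_j}.$$
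The first and last steps hold term by term, with gaps $d_j(\lambda p_j-z_j)^2/(1+\lambda d_j)$ and $p_j^2/d_j$. Only the last step needs $d_j>0$. This proves (7).

By (4), it follows that $\|a\|^2/(d_u+\lambda^{-1})\le a^T\overline\Sigma a\le\|a\|^2/d_l$. Summing over the rows $a^T$ of $I$ gives (6). Summing over the rows of $A$ gives (5), because $\operatorname{tr}(A\overline\Sigma A^T)=\operatorname{tr}\Sigma-\operatorname{tr}W$. ∎

**Proof of Theorem 2.** The number $\kappa=\kappa(\delta_i,\epsilon_i)$ solves $\epsilon_i\kappa^2=K_{\delta_i}\kappa+\frac12$, so $\epsilon_i=\varphi_i(\kappa)$. Since $\varphi_i$ is strictly decreasing on $(0,\infty)$, condition (8) says that $\eta_3\le\kappa\le\eta_4$. For the agents that own coordinates $u$ and $l$, this yields
$$\sigma_u^2\ge\frac{B_lc_u^2}{n-B_l\lambda^{-1}},\qquad \sigma_l^2\le\frac{B_uc_l^2}{n}.$$
Substitution in (6) gives $B_l\le\operatorname{tr}\overline\Sigma\le B_u$.

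If $\delta_i\in[10^{-5},10^{-1}]$, then $1\le K_{\delta_i}\le4.5$. Hence $1/\eta_3\le\varphi_i(\eta_3)$, and
$$\frac18\left(\frac{1+\sqrt{36\eta_4+1}}{\eta_4}\right)^2\ge\frac{36\eta_4+4}{8\eta_4^2}\ge\varphi_i(\eta_4).$$
This proves the last claim. ∎

**Proof of Theorem 3.**

*Stability.* We use Lyapunov's criterion: if $X\succeq0$ and $X-FXF^T\succ0$, then $F$ has spectral radius less than $1$. By (1),
$$K-(A+BL)^TK(A+BL)=Q+L^TRL\succ0.$$
So $A+BL$ is stable, $H$ is well defined, and $Mg=-HQ\tilde x$.

By (3), the error $e=x-\hat x$ obeys
$$e(k+1)=\overline\Sigma\Sigma^{-1}\big(Ae(k)+w(k)\big)-\overline\Sigma C^TV^{-1}v(k+1).$$
Thus $P(k)=\mathbb E[e(k)e(k)^T]$ satisfies $P(k+1)=\Phi P(k)\Phi^T+Z$, where
$$\Phi=\overline\Sigma\Sigma^{-1}A,\qquad Z=\overline\Sigma\big(\Sigma^{-1}W\Sigma^{-1}+D\big)\overline\Sigma\succ0.$$
By (2) and (3), $\overline\Sigma$ is a fixed point of this recursion. Hence $\Phi$ is stable and $P(k)\to\overline\Sigma$. The state satisfies
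$$x(k+1)=(A+BL)x(k)-BLe(k)+BMg+w(k).$$
This is a stable system whose input is bounded in mean square, so $\mathbb E\|x(k)\|^2$ is bounded.

*Completing the square.* Put $h(x)=x^TKx+2g^Tx$. The definitions of $L$ and $M$, together with (1), give
$$\begin{aligned}B^T(KAx+g)&=-S(Lx+Mg),\\ Q+A^TKA-K&=L^TSL,\\ A^Tg-g-Q\tilde x&=L^TSMg.\end{aligned}$$
Expanding with these relations, we obtain for all $x$ and $u$
$$\|x-\tilde x\|_Q^2+\|u\|_R^2+h(Ax+Bu)-h(x)=\|u-Lx-Mg\|_S^2+\|\tilde x\|_Q^2-\|Mg\|_S^2.\tag{10}$$
The last two terms together equal $\tilde x^T\Pi\tilde x$.

*Averaging.* In closed loop, $u(k)-Lx(k)-Mg=-Le(k)$. The noise $w(k)$ is centered and independent of $(x(k),u(k),g)$, so
$$\mathbb E\,h\big(Ax(k)+Bu(k)\big)=\mathbb E\,h\big(x(k+1)\big)-\operatorname{tr}(KW).$$
Take expectations in (10) and average over $k$. The terms $\mathbb E\,h(x(k))$ are bounded and telescope, which leaves
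$$\tilde J=\operatorname{tr}(KW)+\operatorname{tr}(L^TSL\overline\Sigma)+\bar x^T\Pi\bar x+\operatorname{tr}(\Pi\overline W).$$
The same calculation with $e=0$ and $\bar w=0$ gives $J_0=\operatorname{tr}(KW)+\bar x^T\Pi\bar x$. Finally, (1) and (2) give
$$\operatorname{tr}(L^TSL\overline\Sigma)=\operatorname{tr}\big(K(\Sigma-W)\big)+\operatorname{tr}\big((Q-K)\overline\Sigma\big),$$
and (9) follows. ∎
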